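# A Short Proof of the Convergence of Generalized Natural Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized natural gradient ascent (GeNGA) maximizes a function using a metric tensor that may be singular and discontinuous. Thomas (2014) proved that, under either of two sets of assumptions, the objective either tends to infinity or converges, and that in the latter case the seminorms of the ascent directions have lower limit zero. Our first contribution is a short proof of this theorem: we apply the mean value theorem and square the Lipschitz hypothesis. The proof treats both sets of assumptions at once and requires less than either. Our second contribution is to obtain the directions of steepest ascent by expanding a square as well. Two examples mark the limits of the convergence guarantee.

## 1. Introduction

Natural gradient ascent (Amari, 1998) multiplies the gradient by the inverse of a metric tensor. Since common choices, like the Fisher information matrix, can be singular, Thomas (2014) introduced *generalized natural gradient ascent* (GeNGA), which needs only a positive semidefinite tensor. His main convergence result (Thomas, 2014, Theorem 4) assumes neither continuity of the tensor nor uniform bounds on its eigenvalues.

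The only proof of this result that we know is the original, which adapts an argument of Bertsekas & Tsitsiklis (1997). Later analyses address different settings. For example, Sánchez-López & Cerquides (2020) study stochastic updates for objectives with a bounded Hessian and a unique optimum, and Klug et al. (2026) study a conjugate gradient method whose semidefinite metric comes from a smooth parameterization.

Our first contribution is a simpler proof. The gain from one step is the step size times the semi-inner product of two vectors: the direction taken, and the preconditioned gradient at some point along the step. The Lipschitz hypothesis bounds the distance between these same two vectors, so squaring it bounds the gain from below. We need no integral, dual seminorm, Cauchy–Schwarz inequality, or descent lemma. Our second contribution is a similar derivation of the directions of steepest ascent, without Lagrange multipliers.

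Section 2 defines GeNGA and identifies the directions of steepest ascent. Section 3 proves the convergence theorem, using only the definitions from Section 2. Section 4 contains the examples, and Section 5 concludes.

## 2. Generalized Natural Gradient Ascent

Let $f:\mathbb{R}^n\to\mathbb{R}$ be the function to be maximized.

**Assumption 1.** $f$ is differentiable. •

For each $x$, let $G(x)$ be a symmetric positive semidefinite matrix, which we abbreviate to $G$. It defines the seminorm $\|w\|_G:=\sqrt{w^\intercal Gw}$. This seminorm vanishes exactly on $\ker G$, and it does not change when an element of $\ker G$ is added to $w$. We write $G^+$ for the Moore–Penrose pseudoinverse. Because $G$ is symmetric, $G^+$ has the same range as $G$, and $GG^+=G^+G$ is the orthogonal projection onto that range.

The *generalized natural gradients* at $x$ are the vectors

$$h(x,v):=G^+\nabla f(x)+(I-G^+G)v,\qquad v\in\mathbb{R}^n,$$

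that is, the elements of $G^+\nabla f(x)+\ker G$. From a starting point $x_1$ and step sizes $(\alpha_i)_{i=1}^\infty$, GeNGA generates

$$x_{i+1}=x_i+\alpha_i d_i,\qquad d_i:=h(x_i,v_i),$$

where the $v_i$ may be chosen freely. We write $G_i$ for $G(x_i)$.

These directions are motivated by the following result (Thomas, 2014, Theorem 2). We state explicitly that the gradient is nonzero, since otherwise the normalization is undefined.

**Theorem 1.** If Assumption 1 holds and $\nabla f(x)$ is a nonzero vector in the range of $G$, then the directions of steepest ascent, meaning the maximizers of $\nabla f(x)^\intercal w$ subject to $\|w\|_G=1$, are exactly the vectors $h(x,v)/\|h(x,v)\|_G$.

*Proof.* Let $d:=G^+\nabla f(x)$ and $r:=\|d\|_G$. Every $h(x,v)$ has seminorm $r$, and $r>0$ because $Gd=\nabla f(x)\neq0$. If $\|w\|_G=1$, then

$$\|rw-d\|_G^2=2r\left(r-\nabla f(x)^\intercal w\right).$$

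So $\nabla f(x)^\intercal w\le r$, with equality exactly when $rw\in d+\ker G$, that is, when $w=h(x,v)/r$ for some $v$. □

## 3. Convergence

The convergence guarantee uses three more assumptions. They concern the step sizes, the variation of the gradient, and movement along the kernel of the metric tensor.

**Assumption 2.** The step sizes satisfy $\alpha_i>0$, $\alpha_i\to0$, and $\sum_{i=1}^\infty\alpha_i=\infty$. •

**Assumption 3 (Riemann-Lipschitz).** For some $L\ge0$ and all $x,z\in\mathbb{R}^n$, with $G=G(x)$,

$$\|G^+\nabla f(x)-G^+\nabla f(x-z)\|_G\le L\|z\|_G.\quad\bullet$$

**Assumption 4.** At least one of the following holds:

(a) $\nabla f(y)$ is in the range of $G(x)$ for all $x,y\in\mathbb{R}^n$;

(b) $d_i=G_i^+\nabla f(x_i)$ for all $i$. •

Each of the two sets of hypotheses in Theorem 4 of Thomas (2014) implies Assumptions 1–4. Our Assumptions 3, 4(a), and 4(b) are his Assumptions 8, 5, and 6, respectively. Our Assumptions 1 and 2 are weaker than his Assumptions 1 and 3, which ask for a continuous gradient and square-summable step sizes. In case (b) he also requires that $\nabla f(x)$ be in the range of $G(x)$, which we do not need. The next theorem therefore contains his in full.

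**Theorem 2.** If Assumptions 1–4 hold, then either $f(x_i)\to\infty$, or $f(x_i)$ has a finite limit and $\liminf_{i\to\infty}\|d_i\|_{G_i}=0$.

*Proof.* For all large $i$ we have $L\alpha_i\le\frac12$. Fix such an $i$ and drop the subscript. By the mean value theorem, there is a point $y=x+td$ with $0<t<\alpha$ such that

$$f(x+\alpha d)-f(x)=\alpha\,d^\intercal\nabla f(y).$$

Let $u:=G^+\nabla f(y)$, where $G$ is still $G(x)$. The symmetric projection $GG^+$ fixes $\nabla f(y)$ in case (a) and fixes $d$ in case (b). Either way,

$$d^\intercal\nabla f(y)=d^\intercal GG^+\nabla f(y)=d^\intercal Gu.\tag{1}$$

Since $d-G^+\nabla f(x)\in\ker G$, Assumption 3 with $z=-td$ gives $\|d-u\|_G\le Lt\|d\|_G\le\frac12\|d\|_G$. Squaring,

$$\|d\|_G^2-2\,d^\intercal Gu+\|u\|_G^2\le\tfrac14\|d\|_G^2,$$

so $d^\intercal Gu\ge\frac38\|d\|_G^2$. Thus, for all large $i$,

$$f(x_{i+1})-f(x_i)\ge\tfrac38\,\alpha_i\|d_i\|_{G_i}^2.\tag{2}$$

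Hence $f(x_i)$ is eventually nondecreasing, and it tends to $\infty$ or to a finite limit. If the limit is finite, summing (2) gives $\sum_i\alpha_i\|d_i\|_{G_i}^2<\infty$. As $\sum_i\alpha_i=\infty$, this forces $\liminf_{i\to\infty}\|d_i\|_{G_i}=0$. □

The passage from (2) to the conclusion is the standard one, used by both Bertsekas & Tsitsiklis (1997) and Thomas (2014). The simplification is in reaching an inequality like (2), which takes up nearly all of the original proof. That proof proceeds as follows.

1. It writes the gain as a linear term plus an integral remainder.
2. It substitutes the formula for $h$, obtains four terms, and shows under each set of assumptions that two of them vanish.
3. It restates the Lipschitz hypothesis in a second seminorm, $\|\cdot\|_{G^+}$, and applies the Cauchy–Schwarz inequality for that seminorm under the integral.
4. It computes $\|h\|_G$ from pseudoinverse identities, evaluates the integral, and converts back to the first seminorm.

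Here the gain is never split, so there is no remainder to estimate. The direction $d$ is never expanded, so singularity of $G$ is handled by (1) and one observation about the kernel. Assumption 3 is used in the seminorm in which it is stated. The longer calculation does give a better constant in (2), namely $1-L\alpha_i/2$, but the theorem does not depend on this constant.

The tools that we use are classical. Armijo (1966) used the mean value theorem to bound the progress of a Euclidean gradient step. Expanding an inner product into three squared norms is common in the analysis of gradient methods, usually after a smoothness inequality for $f$ has been established (e.g., Li et al., 2021; Rotaru et al., 2024). Our observation is that, through (1), this expansion can take the place of such an inequality, even when the metric is singular.

Theorem 2 also gives the Euclidean guarantee of Thomas (2014, Theorem 5). The reduction is the one made in his Lemma 1, and we include its proof.

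**Assumption 5.** There are $K,c>0$ such that $\|\nabla f(x)-\nabla f(x-z)\|_2\le K\|z\|_2$ and $\|z\|_2\le c\|z\|_{G(x)}$ for all $x,z\in\mathbb{R}^n$. •

**Theorem 3.** If Assumptions 1, 2, and 5 hold, then either $f(x_i)\to\infty$, or $f(x_i)$ has a finite limit and $\liminf_{i\to\infty}\|d_i\|_2=\liminf_{i\to\infty}\|d_i\|_{G_i}=0$.

*Proof.* Every eigenvalue of $G$ is at least $c^{-2}$, so $G$ is invertible and Assumption 4 holds. With $w:=\nabla f(x)-\nabla f(x-z)$,

$$\|G^{-1}w\|_G=\sqrt{w^\intercal G^{-1}w}\le c\|w\|_2\le c^2K\|z\|_G,$$

which is Assumption 3. Now apply Theorem 2 and use $\|d_i\|_2\le c\|d_i\|_{G_i}$. □

## 4. Examples

The following examples rule out two strengthenings of Theorem 2. Both have $n=1$ and $\alpha_i=1/i$.

### 4.1. Divergence Without Assumption 4

Let $f(x):=\cos x$. Let $G(x):=0$ when $x$ is an integer multiple of $\pi$, and $G(x):=1$ otherwise. Assumption 3 holds with $L=1$: both of its sides vanish where $G(x)=0$, and elsewhere it says that the sine function is $1$-Lipschitz. Also, $\nabla f(x)$ is in the range of $G(x)$ for every $x$.

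Take $x_1=0$ and $v_i=i\pi$. Then $d_i=i\pi$ and $x_i=(i-1)\pi$, so $f(x_i)$ alternates between $1$ and $-1$. Thus Assumption 4 cannot be removed, and it is not enough to require 4(a) only for $y=x$.

With $v_i=0$ instead, the same $f$ and $G$ satisfy every hypothesis of Theorem 2. Even so, the seminorm analogue of the descent lemma,

$$f(x+z)\ge f(x)+\nabla f(x)^\intercal z-\tfrac L2\|z\|_{G(x)}^2\quad\text{for all }x,z,$$

fails at $x=0$, $z=\pi$. So Theorem 2 cannot be obtained just by quoting that lemma with the norm replaced by the seminorm.

### 4.2. The Lower Limit Need Not Be a Limit

Let $f(x):=x$. Let $q_i:=1$ when $i$ is a power of two, and $q_i:=1/i$ otherwise. The sequence given by $x_1:=0$ and $x_{i+1}:=x_i+q_i/i$ is strictly increasing and bounded. Set $G(x_i):=1/q_i$, and let $G(x):=1$ at all other points.

Since $\nabla f$ is constant and $G\ge1$, Assumptions 1–5 hold. GeNGA generates exactly this sequence, with $d_i=q_i$. The values $f(x_i)$ converge, but $\|d_i\|_{G_i}^2=q_i$ equals $1$ infinitely often. So $\liminf$ cannot be replaced by $\lim$ in Theorem 2 or Theorem 3.

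## 5. Conclusion and Future Work

We proved the convergence theorem for GeNGA, under slightly weaker hypotheses than the original ones, from the mean value theorem, a projection identity, and the expansion of a square. Expanding a square also identified the directions of steepest ascent.

Our results assume that the generalized natural gradient is computed exactly. Thomas (2014) asks for corresponding guarantees when only noisy, biased estimates are available, and we have not addressed that question. In that setting the intermediate point $y$ depends on the noise, so an extension of our argument would have to control this dependence.
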